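# The Cost of Balance in Ordinal-Poisson Causal Discovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Methods for ordinal and ordinal-Poisson causal discovery are tested on data whose ordinal categories have been balanced. We ask how the category frequencies affect the number of observations needed to establish an arrow. For every ordinal-Poisson graph whose weights are of a common small order $\varepsilon$, we determine this number for every edge, up to constant factors. An edge with an unbalanced ordinal endpoint needs $\varepsilon^{-2}$ observations, the order needed just to detect dependence. With uniform categories every edge needs $\varepsilon^{-4}$, except on purely ordinal chains leaving a source. There the cost is $\varepsilon^{-6}$ with four or more levels and infinite with three. With six or more levels, the worst case over all frequencies is exactly of order $\varepsilon^{-8}$. Strong edges are also affected: at any fixed strength of dependence, orienting two uniform variables with $L$ levels takes order $L^4$ observations.**

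***Index Terms*—causal discovery, ordinal data, count data, sample complexity**

## I. Introduction

Parametric assumptions can reveal causal directions that conditional independence leaves open. This is known for Poisson graphs [1] and for ordinal pairs [2]. Shaska, Mitra, Wang and Johnson [3] allow both node types, and prove that an ordinal-Poisson pair can be oriented for almost all parameters. Their result is extended to exponential families in [4]. In [5] it is strengthened to every parameter value and to the mixed edges of a given skeleton.

These identifiability results for mixed graphs do not say how much data an arrow requires. Recent finite-sample theory for generalized linear graphs [6] assumes a lower bound on the likelihood gap between correct and incorrect orders, and does not cover ordered logit nodes. Optimal sample sizes [7] and the effect of weak edges on inference [8] have been studied for linear Gaussian graphs.

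Our question comes from the experiments in [3]. There the parameters are chosen to keep the ordinal levels balanced, on the grounds that imbalance makes the graph harder to find. The simulations in [2] also balance the levels. Very rare levels do waste data. But *does balance help to determine the direction of an edge?* We show that it does the opposite.

To first order, a weak edge makes the value of the cause interact with a score of the effect. For a count, this score is its value. For an ordinal variable, it is the midrank, as is classical for the proportional odds model [9]. Balanced levels have equally spaced midranks, so the first-order interaction is the same in both directions. The direction must then be read from higher-order terms, and some of these cancel as well.

We make three contributions.

1) We find the sample cost of every edge of every weakly coupled ordinal-Poisson graph, with matching upper and lower bounds. The skeleton is unknown, and competing models may have arbitrary graphs and parameters.
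2) We determine how close a weak ordinal pair is to being reversible, uniformly in its margins, and locate the least favorable margins.
3) We prove a sharp $L^4$ law for balanced ordinal pairs of any fixed strength.

Section II describes the model and Section III states the results. Section IV gives a procedure attaining the weak-edge rates, and Section V treats examples. The theorems are proved in the Appendix.

Notation: $\|\cdot\|$ is the maximum norm, $D$ is the forward difference, and $D_a$ is the forward difference in variable $a$. The Hellinger distance is $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

## II. Problem Setup

Let $\mathcal G$ be a directed acyclic graph (DAG) on $X_1,\dots,X_d$, with $w_{ij}\ne0$ exactly when $i\to j$ is an edge. Each node has one of two known types, and the joint law $P$ is the product of the following conditionals.

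- *Ordinal*, with levels $1,\dots,L$, where $L\ge3$:
$$\mathbb P(X_j\le l\mid\text{parents})=F\Big(\theta_{j,l}-\sum_i w_{ij}x_i\Big).\tag{1}$$
Here $F(t)=1/(1+e^{-t})$ and $\theta_{j,1}<\dots<\theta_{j,L-1}$.
- *Poisson*, with conditional mean
$$\exp\Big(\alpha_j+\sum_i w_{ij}x_i\Big).\tag{2}$$

In [3], $\theta_{j,1}$ and $\alpha_j$ are zero at nodes with parents. We leave them free (as [5] does for the thresholds), so that frequencies can be set separately from weights. Our sufficient sample sizes remain valid under the restriction of [3]. The necessary ones use the added freedom.

No method can orient arbitrarily weak edges from a fixed sample, so we let a procedure withhold judgment, in the spirit of [10], [11]. Fix $\delta\in(0,1/8]$.

**Definition 1.** *A procedure maps $n$ independent observations to a set of arrows. It is valid if, under every model (1)–(2), it reports a false arrow with probability at most $\delta$. The cost $N_e$ of an edge $e$ of $\mathcal G$ is the least $n$ for which some valid procedure reports $e$ with probability at least $1-\delta$ under $P$. If there is no such $n$, then $N_e=\infty$.*

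**Definition 2.** *Fix $K\geq 1$. A model is $\varepsilon$-weak if every edge has $\varepsilon\le|w_{ij}|\le K\varepsilon$, all thresholds and intercepts lie in $[-K,K]$, and consecutive thresholds differ by at least $1/K$.*

Except in Theorem 3, constants depend only on $d$, $L$ and $K$, and $\varepsilon$ is small in terms of these.

## III. Main Results

### A. Definitions

For a law $\pi$ on $\{1,\dots,L\}$, put $A\pi=(\pi_{l+2}-\pi_l)_{l=1}^{L-2}$. The *imbalance* of an ordinal node $j$ with marginal law $\pi$ is $\Delta_j=\|A\pi\|$. It vanishes for the uniform law $u$. For a Poisson node, set $\Delta_j=0$.

For an edge $e=(i\to j)$, define
$$B_e=\max_{\text{paths}}\ \min_{a\to b\text{ on the path}}(\Delta_a+\Delta_b).\tag{3}$$
The maximum is over directed paths from $i$ to $j$, including $e$ itself.

**Definition 3.** *The edge $e=(i\to j)$ is a stem edge if $j$ and all its ancestors are ordinal and each has at most one parent. These nodes then form a path $\mathcal S_e$ from a source to $j$.*

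For an edge $f=(a\to b)$ of such a path, the joint law of $(X_a,X_b)$ is an $L\times L$ table. Its *asymmetry* $R_f$ is its distance, in $\|\cdot\|$, from the set of tables generated by the two-node model $b\to a$.

### B. Weak Edges

**Theorem 1.** *In every $\varepsilon$-weak model, every edge $e$ has $N_e\asymp h_e^{-2}\log(1/\delta)$, where*
$$h_e=\begin{cases}\varepsilon(\varepsilon+B_e),& e\text{ is not a stem edge},\\[2pt] \min\big\{\varepsilon(\varepsilon+B_e),\ \max_{f\in\mathcal S_e}R_f\big\},& e\text{ is a stem edge}.\end{cases}\tag{4}$$
*One procedure attains all these bounds without knowing $\varepsilon$, $K$ or the skeleton.*

*Proof.* See Appendix VII-A. □

It remains to compute the asymmetry. Let $T$ be the table of a two-node ordinal model with weight $w$, whose margins $\pi$ (cause) and $\rho$ (effect) are bounded below by a fixed positive constant. Let $2\kappa$ be the average of its local log odds ratios $D_sD_l\log T(s,l)$. For small $w$ we have $|\kappa|\asymp|w|$.

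**Theorem 2.** *Let $|w|$ be sufficiently small. If $L=3$, the asymmetry of $T$ satisfies*
$$R\asymp|\kappa|\big(\|A\pi\|+\|A\rho\|\big)+\kappa^2\|\pi-\rho\|.\tag{5}$$
*If $L\ge4$, there is a law $\pi^*=\pi^*(\kappa)$ with $\|\pi^*-u\|\asymp\|A\pi^*\|\asymp\kappa^2$ such that*
$$R\asymp\sum_{\nu=\pi,\rho}\Big(|\kappa|\,\|A(\nu-\pi^*)\|+\kappa^2\|\nu-\pi^*\|\Big)+\kappa^4\,\mathbb 1\{L\ge6\}.\tag{6}$$
*For $L\ge6$ one may take*
$$\pi^*_l=\frac1L\Big[1+\frac{\kappa^2}2\Big(\big(l-\tfrac{L+1}2\big)^2-\tfrac{L^2-1}{12}\Big)\Big].\tag{7}$$

*Proof.* See Appendix VII-B. □

Substituting (5) and (6) into (4) gives the following.

**Corollary 1.** *In an $\varepsilon$-weak model, $N_e/\log(1/\delta)$ has the following order.*

| Situation | $L=3$ | $L=4,5$ | $L\ge6$ |
|---|---|---|---|
| An endpoint has imbalance of order one | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| All ordinal margins uniform, $e$ not a stem edge | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ |
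| All ordinal margins uniform, $e$ a stem edge | $\infty$ | $\varepsilon^{-6}$ | $\varepsilon^{-6}$ |
| Worst case over graphs and margins | $\infty$ | $\infty$ | $\varepsilon^{-8}$ |

The two node types help each other. If $j$ or any of its ancestors is a count, then $i\to j$ costs at most order $\varepsilon^{-4}$, whatever the frequencies. An edge between two counts costs $\varepsilon^{-4}$ in isolation, but only $\varepsilon^{-2}$ if a parallel directed path runs through unbalanced ordinal nodes.

### C. Strong Edges

**Theorem 3.** *Fix $\lambda\ne0$. Consider the two-node ordinal model with uniform margins on $L$ levels and weight $w=4\lambda/L$. As $L\to\infty$, its rescaled table converges to a Frank copula [12] other than independence. For all sufficiently large $L$,*
$$N_e\asymp L^4\log(1/\delta),$$
*with constants depending only on $\lambda$.*

*Proof.* See Appendix VII-C. □

The Frank copula is an ordered logit regression in both directions. It plays the role that the bivariate Gaussian plays for linear models, and finer balanced scales bring the data closer to it.

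## IV. A Procedure for Certifying Arrows

We invert a goodness-of-fit test, as in [11]. Let $\|P-Q\|_*$ be the total variation distance after every count $X_j$ is replaced by $\min(X_j,3)$. Let $\mathcal A_e$ be the set of laws of all models (1)–(2) that lack the arrow $e$.

There are finitely many capped cells. By Hoeffding's inequality, under any law $P$ the empirical law $\hat P$ satisfies $\|\hat P-P\|_*\le \eta_n$ with probability at least $1-\delta$, where $\eta_n$ is a constant multiple of $\sqrt{\log(1/\delta)/n}$.

*Procedure:* Report $e$ if $\|\hat P-Q\|_*>\eta_n$ for every $Q\in\mathcal A_e$.

**Lemma 1.** *The procedure is valid, and it shows that $N_e\lesssim\log(1/\delta)/\inf_{Q\in\mathcal A_e}\|P-Q\|_*^2$. Conversely, for every $Q\in\mathcal A_e$ with $H(P,Q)\le1$,*
$$N_e\ge\frac{\log(1/(4\delta))}{2H(P,Q)^2}.\tag{8}$$

*Proof.* On the event $\|\hat P-P\|_*\le\eta_n$, no false arrow is reported, and $e$ is reported once the infimum exceeds $2\eta_n$. For (8), Le Cam's two-point inequality [13] gives
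$$2\delta\ge\sum\min(P^n,Q^n)\ge\tfrac12(1-H^2/2)^{2n}\ge\tfrac12e^{-2nH^2}.\qquad\square$$

The competitors in our lower bounds can be taken to have the skeleton of $\mathcal G$. The bounds therefore persist when the skeleton is known. They also limit estimators that always return a graph, such as the BIC estimator of [3], since below the sample size (8) no estimator is correct with probability $1-\delta$ under both $P$ and $Q$.

## V. Examples

### A. Three-Node Structures

As in [3], let $X_1,X_2$ be ordinal with $L=3$ and let $X_3$ be a count. Suppose that $X_2$ has the law $(.5,.38,.12)$, used there for ordinal sources. Its imbalance is $.38$, so each weak edge of the mediator, confounder and collider costs only $\varepsilon^{-2}$.

Now make both ordinal margins exactly uniform. Both edges of the collider then cost $\varepsilon^{-4}$. The mediator $X_1\to X_2\to X_3$ and the confounder $X_1\leftarrow X_2\to X_3$ generate identical laws. By Step 3 of Appendix VII-B, this last fact holds for weights of any size.

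### B. Five-Point Scales

Take a uniform ordinal pair, with centered levels $x,y$. By (17) below, and because $T$ and $T^\top$ have equal margins,
$$\log(T/T^\top)=\tfrac13\kappa^3(x^3y-xy^3)+O(\kappa^4).$$
For $L=5$, the correlation is $\varrho\sim4\kappa$ and the mean square of $x^3y-xy^3$ is $11.52$. Hence $H(T,T^\top)^2\sim\varrho^6/12800$. Keeping only this leading term, (8) requires about 14 million observations at $\varrho=0.3$ and $\delta=0.05$.

## VI. Conclusions

Unequal category frequencies carry information about causal direction, and balancing removes it. We have quantified the loss for every edge of a weakly coupled ordinal-Poisson graph, and for balanced ordinal pairs of any fixed strength. We have not optimized the dependence on $d$ or the running time. Graphs that mix weights of very different sizes, and links other than the logit, are not covered.

## VII. Appendix

### A. Proof of Theorem 1

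By Lemma 1, it suffices to show that $\inf_{\mathcal A_e}H(P,Q)\lesssim h_e$ and $\inf_{\mathcal A_e}\|P-Q\|_*\gtrsim h_e$.

**Step 1: Expansion.** In topological order, define the *baseline* $p_j$ as the conditional law of $X_j$ when each parent $i$ is set to $m_i$, the mean of $p_i$. Put $y_j=x_j-m_j$ and $t_j=\sum_iw_{ij}y_i$. Baselines and weights parametrize the model.

For an ordinal node, drop the index $j$, and let $v_l=2\sum_{k\le l}p(k)-1$ and $\tau=\tanh(t/2)$. Then (1) becomes $2\mathbb P(X\le l\mid t)-1=(v_l-\tau)/(1-v_l\tau)$, so
$$\mathbb P(X=l\mid t)=\frac{p(l)(1-\tau^2)}{(1-v_l\tau)(1-v_{l-1}\tau)}.\tag{9}$$
For both node types and bounded $t$,
$$\log\mathbb P(X=x\mid t)=\log p(x)+t\,r(x)+t^2q(x)+O(|t|^3).\tag{10}$$
A Poisson node has $r=y$ and $q=-m/2$. An ordinal node has
$$r(l)=\frac{v_l+v_{l-1}}2,\qquad q(l)=\frac{v_l^2+v_{l-1}^2-2}8=\frac{r(l)^2+p(l)^2-1}4.$$
In both cases $r$ has mean zero under $p$, and $Dr\asymp1$ and $-q\asymp1$. For an ordinal node,
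$$Dr(l)=p(l)+p(l+1),\qquad D^2r=Ap,\qquad D^2q(l)=p(l)\,Dr(l)+O(\|Ap\|).\tag{11}$$

Chains of Poisson nodes can have infinite means however small $\varepsilon$ is, so the next lemma uses truncation.

**Lemma 2.** *Suppose that the weights are $O(\varepsilon)$ and the baselines range over a compact set of nondegenerate laws. Let $P_0=\prod_jp_j$ and $S=\sum_jt_jr_j$. Then*
$$\|\sqrt P-\sqrt{P_0}(1+S/2)\|_2\lesssim\varepsilon^2,$$
*and the marginal law of $X_j$ is $p_j+O(\varepsilon^2)$.*

*Proof.* Let $\mathcal C$ be the event that all counts are at most $\varepsilon^{-1/2}$. On $\mathcal C$, the quantity $S=O(\varepsilon(1+\|x\|)^2)$ is bounded, and (10) gives
$$\sqrt{P/P_0}=1+S/2+O\big(\varepsilon^2(1+\|x\|)^4\big).$$
The error has norm $O(\varepsilon^2)$ in $L^2(P_0)$.

Off $\mathcal C$, the first count in topological order to exceed the cutoff has bounded conditional mean. Poisson tails give $P(\mathcal C^c)\lesssim\varepsilon^4$, and likewise $\mathbb E_{P_0}[(1+|S|)^2;\mathcal C^c]\lesssim\varepsilon^4$. This proves the first claim.

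Squaring gives $P=P_0(1+S)+O(\varepsilon^2)$ in $\ell^1$. Each term $y_ir_j$ of $S$ is a product of independent centered factors under $P_0$, so it does not affect one-dimensional margins. □

**Step 2: Close competitors.** Let $e=(i\to j)$. By (3), the edges $a\to b$ with $\Delta_a+\Delta_b>B_e$ contain no directed path from $i$ to $j$. So some ordering of the nodes respects all these edges and puts $j$ before $i$. Orient the skeleton by this ordering.

By (11) and Lemma 2, $r_a=c_ay_a+O(\Delta_a+\varepsilon^2)$ for some $c_a\asymp1$. Define $Q$ by keeping the baselines and the unreversed weights, and giving each reversed edge $a\to b$ the new weight $w'_{ba}=w_{ab}c_b/c_a$. This changes $S$ by $O(\varepsilon(B_e+\varepsilon^2))$ in $L^2(P_0)$. Lemma 2 yields $H(P,Q)\lesssim\varepsilon(\varepsilon+B_e)$, and $Q\in\mathcal A_e$.

If $e$ is a stem edge, there is a second competitor. The nodes of $\mathcal S_e$ form a Markov chain, with law $P(x_j)\prod_{a\to b}P(x_a\mid x_b)$. Replace each backward kernel by the kernel of a nearly closest reverse table, and keep all mechanisms off the stem. Stem nodes have no outside parents, so the new graph is acyclic and the Hellinger distance equals that between the two laws of the stem. Their cells are bounded below, so $\inf_{\mathcal A_e}H(P,Q)\lesssim\max_{f\in\mathcal S_e}R_f$.

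**Step 3: First-order separation.** Let $Q\in\mathcal A_e$ have weights $w'$. Fix a topological order for $Q$, and put $\eta=\|P-Q\|_*$. Since $h_e\lesssim\varepsilon$, we may assume that $\eta\le c_0\varepsilon$ for a small constant $c_0$.

We work on the box where all counts lie in $\{0,1,2\}$. Its cells have $P$-probability bounded below. So on the box, all joint, marginal and conditional probabilities of $P$ and $Q$ agree up to $O(\eta)$, as do their logarithms.

In particular, the $Q$-conditional of $X_k$ given its predecessors is $p_k+O(\varepsilon)$ on the box. Its cumulative logits are affine in the predecessors, with slopes $-w'$. For a count, the log ratio of the probabilities of $1$ and $0$ is affine with slopes $w'$. Hence $w'=O(\varepsilon)$, the thresholds and intercepts of $Q$ are within $O(\varepsilon)$ of those of the $p_k$, and Lemma 2 applies to $Q$. Comparing margins shows that its baselines satisfy $p'_k=p_k+O(\eta+\varepsilon^2)$.

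Put $t'_k=\sum_aw'_{ak}y_a$. Subtracting the two expansions (10) gives, on the box,
$$\sum_k\Big[\log\frac{p_k}{p'_k}(x_k)+(t_k-t'_k)r_k+(t_k^2-t_k'^2)q_k\Big]=O(\eta+\varepsilon^3).\tag{12}$$
Applying $D_aD_b$ gives
$$(w_{ab}-w'_{ab})Dr_b+(w_{ba}-w'_{ba})Dr_a=O(\eta+\varepsilon^2).\tag{13}$$

Call an edge of $\mathcal G$ *flipped* if it points against the order of $Q$. At most one of $w'_{ab},w'_{ba}$ is nonzero, so (13) has three consequences.

- If $a,b$ are not adjacent in $\mathcal G$, then $w'_{ab}=O(\eta+\varepsilon^2)$.
- If $a\to b$ is not flipped, then $w'_{ab}=w_{ab}+O(\eta+\varepsilon^2)\ne0$. In particular, $e$ is flipped.
- If $a\to b$ is flipped, then $|w'_{ba}|\asymp\varepsilon$. One more difference in $a$ or in $b$, with (11), gives $\varepsilon(\Delta_a+\Delta_b)\lesssim\eta+\varepsilon^2$.

Since $j$ precedes $i$, every directed path from $i$ to $j$ has a flipped edge. Thus $\varepsilon B_e\lesssim\eta+\varepsilon^2$. This proves $h_e\lesssim\eta$ whenever $\eta\ge c_1\varepsilon^2$, for any fixed $c_1>0$.

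**Step 4: Second-order separation.** Assume that $\eta<c_1\varepsilon^2$ with $c_1$ small. Let $\mathcal G^*$ be $\mathcal G$ with its flipped edges reversed. The weights $w'$ have order $\varepsilon$ on $\mathcal G^*$ and are $O(\varepsilon^2)$ elsewhere. Call the endpoints of flipped edges *touched*. A touched ordinal node $k$ has $\Delta_k\lesssim\varepsilon$, so $D^2q_k\asymp1$ by (11).

(a) *A touched ordinal node $k$ has at most one parent in each of $\mathcal G$ and $\mathcal G^*$.* For distinct $a,b\ne k$, apply $D_aD_bD_k^2$ to (12). Only one term survives:
$$2(w_{ak}w_{bk}-w'_{ak}w'_{bk})D^2q_k=O(\eta+\varepsilon^3).$$
So the two parent sets of $k$ have the same two-element subsets. The sets are different, so neither has two elements.

(b) *No flipped edge joins a Poisson node $a$ to an ordinal node $k$.* As $r_a$ is affine and $q_a$ is constant, applying $D_a^2D_k^2$ to (12) gives
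$$2(w_{ak}^2-w_{ak}'^2)D^2q_k=O(\eta+\varepsilon^3).$$
For a flipped edge, one of these two weights is zero and the other has order $\varepsilon$. This is a contradiction.

(c) *No Poisson node is touched.* Otherwise let $a$ be the first touched Poisson node in a topological order of $\mathcal G$. By (b), all flipped edges at $a$ leave $a$. Since $\log(p_a/p'_a)$ is affine, applying $D_a^2$ to (12) gives
$$2\sum_k(w_{ak}^2-w_{ak}'^2)q_k=O(\eta+\varepsilon^3).$$
Each flipped edge contributes a negative term of order $\varepsilon^2$, and all other terms are $O(\varepsilon^3)$. This is again a contradiction.

Thus $i$ and $j$ are ordinal. By (a), $i$ is the only parent of $j$ in $\mathcal G$, and $j$ is the only parent of $i$ in $\mathcal G^*$. So an edge into $i$ in $\mathcal G$, if present, is unique and flipped. Repeating this argument shows that $e$ is a stem edge, and that for each $a\to b$ in $\mathcal S_e$, the only parent of $a$ in $\mathcal G^*$ is $b$.

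Nodes with two or more parents in either graph are untouched. So $\mathcal G$ and $\mathcal G^*$ have the same skeleton and v-structures, and hence the same conditional independences [14]. For $f=(a\to b)$ in $\mathcal S_e$, it follows that on the box
$$P(x_a\mid x_b)=P(x_a\mid\text{predecessors})=Q(x_a\mid\text{predecessors})+O(\eta).$$
With the other predecessors held fixed, the last conditional is an ordered logit regression on $x_b$. Hence $R_f\lesssim\eta$ for all $f\in\mathcal S_e$, and $h_e\lesssim\eta$. □

### B. Proof of Theorem 2

**Step 1: Reduction to odds ratios.** The equations $\sum_s\pi_sF(\theta_l-ws)=\rho_1+\dots+\rho_l$ determine the thresholds uniquely and analytically. Let $\mu(\rho)$ be the average of $\rho_l+\rho_{l+1}$. By (10) and (11), $2\kappa=w\mu(\rho)+O(w^2)$. So for small $w$ the table is an analytic function $T[\pi,\rho,\kappa]$.

The reverse table with the same margins and the same $\kappa$ is $T'=T[\rho,\pi,\kappa]^\top$. Write $z=(\pi,\rho)$, $\Lambda=\log(T/T')$ and $E(z)=D_sD_l\Lambda$. We claim that
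$$R\asymp\|T-T'\|\asymp\|E(z)\|.\tag{14}$$

Clearly $R\le\|T-T'\|\lesssim|\kappa|$. A reverse table within $\eta\lesssim|\kappa|$ of $T$ has weight $O(\kappa)$, and its margins and its value of $\kappa$ are within $O(\eta)$ of those of $T$. It is therefore within $O(\eta)$ of $T'$, which proves the first relation.

For the second, $\|E\|\lesssim\|T-T'\|$ is immediate. Conversely, $\Lambda$ is within $O(\|E\|)$ of a row function plus a column function, and such functions are orthogonal to $T-T'$. So
$$\|T-T'\|^2\lesssim\sum(T-T')\Lambda\lesssim\|T-T'\|\,\|E\|.$$

**Step 2: Dependence on the margins.** Let $z^*=(\pi^*,\pi^*)$. For $L\ge4$, let $\pi^*$ for now be any law $u+O(\kappa^2)$. For $L=3$, let it be the average of $\pi$ and its reflection. Put
$$\omega=\|E(z)-E(z^*)\|,\qquad\omega_1=\|A(z-z^*)\|,\qquad\omega_2=\|z-z^*\|,$$
where $A$ acts on each margin. We show that
$$\omega\asymp|\kappa|\omega_1+\kappa^2\omega_2.\tag{15}$$

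Expand $E=\kappa E_1(z)+\kappa^2E_2(z)+\kappa^3E_3(z,\kappa)$, with all coefficients Lipschitz in $z$. By (10) and (11),
$$E_1=\frac{2(\rho_l+\rho_{l+1})}{\mu(\rho)}-\frac{2(\pi_s+\pi_{s+1})}{\mu(\pi)},\qquad\Gamma:=D_sD_lE_2=g_\rho(l)-g_\pi(s).$$
Here $g_\rho=8D^2q/\mu(\rho)^2$, with $q$ computed from the law $\rho$. If $A\rho=0$, then $g_\rho(l)=8\rho_l/(\rho_l+\rho_{l+1})$.

Each fraction in $E_1$ has average $2$, and their differences are $2A\rho/\mu(\rho)$ and $2A\pi/\mu(\pi)$. Since $A\pi^*=O(\kappa^2)$, we obtain
$$\omega\lesssim|\kappa|\omega_1+\kappa^2\omega_2,\qquad|\kappa|\omega_1\lesssim\omega+\kappa^2\omega_2,\qquad\kappa^2\|\Gamma(z)-\Gamma(z^*)\|\lesssim\omega+|\kappa|^3\omega_2.$$
For small $\kappa$, these imply (15) once we know that
$$\omega_2\lesssim\omega_1+\|\Gamma(z)-\Gamma(z^*)\|.\tag{16}$$

For $L=3$, both margins are within $O(\omega_1)$ of their symmetrizations. On symmetric laws, $g_\rho=8\rho_1/(1-\rho_1)$ has derivative at least $8$. This gives (16).

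For $L\ge4$ and $Az=0$, we have $\Gamma(s,1)-\Gamma(s,2)=8(\rho_1-\rho_2)/(\rho_1+\rho_2)$, and similarly for $\pi$. So the map $z\mapsto(Az,\Gamma(z))$ vanishes only at $(u,u)$, and its derivative there is injective. This gives (16) near $(u,u)$, and compactness gives it elsewhere.

**Step 3: Symmetric margins.** Use the centered levels $x=s-\frac{L+1}2$ and $y=l-\frac{L+1}2$. Suppose that $\pi=\rho$ is invariant under reflection, so that $T'=T^\top$. By uniqueness of the thresholds, $T$ is invariant under $(x,y)\mapsto(-x,-y)$. Up to row and column functions, the interpolating polynomial of $\Lambda$ is therefore a combination of the terms
$$x^my^n-x^ny^m,\qquad1\le m<n\le L-1,\quad m+n\text{ even}.$$
For $L=3$ there are no such terms. Then $E=0$, and the last inequality of Step 1 gives $T=T^\top$, for any $w$. Together with (14) and (15), this proves (5).

For $L=4$ the only pair $(m,n)$ is $(1,3)$. For $L=5$ the pairs are $(1,3)$ and $(2,4)$.

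**Step 4: Expansion near uniform margins.** Let $\zeta=l-L/2$ for $0\le l\le L$, and suppose that
$$\rho_1+\dots+\rho_l=\frac12+\frac{\zeta+\kappa^2\xi(\zeta)}L,$$
where $\xi$ is bounded and $\xi(\pm L/2)=0$. Suppose the same for $\pi$, with a function $\xi'$. Write $Mf(y)=f(y+\frac12)+f(y-\frac12)$ and $\sigma^2=(L^2-1)/12$. Let $\equiv$ denote equality up to row and column functions.

Apply (9) with the baseline taken at $x=0$, so that $\tau=\tanh(wx/2)$, and put $v_l=2V(\zeta)/L$. Then
$$\log T\equiv\sum_{m\ge1}\frac1m\Big(\frac{2\tau}L\Big)^mM(V^m)(y).$$
To find $V$, average the identity
$$\frac{v-\tau}{1-v\tau}=v-(1-v^2)\tau-v(1-v^2)\tau^2+O(\tau^3)$$
over $\pi$. This first gives $V=\zeta+O(\kappa^2)$, so $\log T\equiv2(w/L)xy+(w/L)^2x^2y^2+O(\kappa^3)$. The mixed differences of $x^2y^2$ average to zero, so $w/L=\kappa+O(\kappa^3)$. The same identity now gives
$$V=\zeta+\kappa^2\Big[\Big(\frac14-\frac{L^2}{12}\Big)\zeta^3+W\Big],\qquad W=\xi-\frac{\zeta^3}6+\frac{\sigma^2L^2}4\zeta+O(\kappa),$$
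where the first equation defines $W$.

Also $2\tau/L=\kappa x+\kappa^3(\gamma_0x-L^2x^3/12)+O(\kappa^5)$. Here and below the $\gamma_k$ are bounded scalars. Using $M\zeta^3=2y^3+\frac32y$ and $M\zeta^4=2y^4+3y^2+\frac18$, the terms with $m\le4$ give
$$\begin{aligned}\log T\equiv{}&2\kappa xy+\kappa^2x^2y^2\\&+\kappa^3\Big[\tfrac23x^3y^3+\big(\tfrac12-\tfrac{L^2}6\big)(x^3y+xy^3)+\gamma_1xy+x\,MW(y)\Big]\\&+\kappa^4\Big[\tfrac12x^4y^4+\big(\tfrac34-\tfrac{L^2}6\big)(x^4y^2+x^2y^4)+\gamma_2x^2y^2+x^2Z(y)\Big]+O(\kappa^5),\end{aligned}$$
where $Z=M(\zeta W)-y^4/4$. Subtract the same expansion for $T'$, marking its functions with primes:
$$\begin{aligned}\Lambda\equiv{}&\kappa^3\big[x\,MW(y)-y\,MW'(x)+\gamma_3xy\big]\\&+\kappa^4\big[x^2Z(y)-y^2Z'(x)+\gamma_4x^2y^2\big]+O(\kappa^5).\end{aligned}\tag{17}$$
If $\pi=\rho$, then $W'=W$ and $\gamma_3=\gamma_4=0$. Put $\xi^*=(\zeta^3-L^2\zeta/4)/6$. This choice corresponds to the law (7) and makes $W$ linear up to $O(\kappa)$.

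**Step 5: Four or five levels.** Take
$$\xi=\xi'=\xi^*+\beta_1\big(\zeta^3-L^2\zeta/4\big)+\beta_2\big((-1)^{\zeta-1/2}-2\zeta/5\big),$$
omitting the last term if $L=4$. This function is odd, so Step 3 applies. By (17), the coefficient of $xy^3$ in $\Lambda$ is $\kappa^3(2\beta_1+O(\kappa))$. For $L=5$, the coefficient of $x^2y^4$ is $\kappa^4(2\beta_1+\frac23\beta_2-\frac14+O(\kappa))$.

After division by $\kappa^3$ and $\kappa^4$, these coefficients are analytic in $(\beta,\kappa)$, with invertible Jacobian in $\beta$ at $\kappa=0$. By the implicit function theorem they vanish for some $\beta_1=O(\kappa)$ and, if $L=5$, some $\beta_2=\frac38+O(\kappa)$.

Let $\pi^*$ be the resulting law. The $\beta_2$ term does not affect $A\pi^*$, so $\|A\pi^*\|\asymp\|\pi^*-u\|\asymp\kappa^2$. Since $E(z^*)=0$, (14) and (15) give (6).

**Step 6: Six or more levels.** Let $\pi^*$ be (7). By (17), $E(z^*)=O(\kappa^4)$. In view of (14) and (15), it remains to prove that $\|E(z)\|\gtrsim\kappa^4$ for every $z$.

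Suppose that $\|E(z)\|\le\kappa^4$. Then (15) gives $\omega_2\lesssim\kappa^2$, so (17) applies and yields
$$D_xD_y^2\Lambda=\kappa^3D^2MW+O(\kappa^4),\qquad D_x^2D_y^4\Lambda=2\kappa^4\big(D^4M(\zeta W)-6\big)+O(\kappa^5).$$
The first equation gives $D^2MW=O(\kappa)$. The kernel of $D^2M$ is spanned by $1$, $\zeta$ and the alternating sequence. Hence $M(\zeta W)$ is a quadratic plus a multiple of $(-1)^l$, up to $O(\kappa)$.

As $L\ge6$, we can add the second equation at two consecutive values of $l$. The alternating terms cancel, leaving $-24\kappa^4+O(\kappa^5)$. The left side is a fixed linear combination of entries of $E$, so $\|E(z)\|\gtrsim\kappa^4$. □

### C. Proof of Theorem 3

Write the edge as $X\to Y$. Here $x,y$ range over $[-1,1]$, and $x_s=(2s-L-1)/L$ are the rescaled levels.

**Step 1: The limit.** Define
$$\vartheta(y)=2\operatorname{artanh}\frac{\tanh\lambda y}{\tanh\lambda},\qquad U(x,y)=2F(\vartheta(y)-2\lambda x)-1.$$
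The function $U$ is rational in $\tanh\lambda x$ and $\tanh\lambda y$, is smooth on the closed square, and has $U(x,\pm1)=\pm1$. Integration gives $\frac12\int_{-1}^1U\,dx=y$. Differentiation gives
$$c(x,y):=U_y=\frac{\lambda\tanh\lambda\,(1-\tanh^2\lambda x)(1-\tanh^2\lambda y)}{(\tanh\lambda-\tanh\lambda x\tanh\lambda y)^2}.$$
This is the Frank density, rescaled to $[-1,1]^2$. It is positive and symmetric in $x,y$.

**Step 2: Necessity.** By the Euler–Maclaurin formula for the midpoint rule,
$$G_L(y):=\frac1L\sum_sU(x_s,y)=y-L^{-2}\psi(y)+O(L^{-4}),\qquad\psi(y)=\frac{U_x(1,y)-U_x(-1,y)}{12}.$$
The expansion is uniform and may be differentiated in $y$. The model with uniform margins has
$$2\mathbb P(Y\le l\mid X=s)-1=U\big(x_s,G_L^{-1}(2l/L-1)\big).$$
Taking differences in $l$ gives
$$L^2T(s,l)=\Big[c+L^{-2}\big(\tfrac16c_{yy}+(c\psi)_y\big)\Big](x_s,x_l)+O(L^{-4}).\tag{18}$$
Since $c$ is symmetric and bounded below, $H(T,T^\top)\lesssim L^{-2}$. As $T^\top\in\mathcal A_e$, (8) gives $N_e\gtrsim L^4\log(1/\delta)$.

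**Step 3: A detectable defect.** By symmetry of $c$,
$$C(x,y):=\frac12\int_{-1}^xc(x',y)\,dx'=F(\vartheta(x)-2\lambda y).$$
Sum (18) over the first $s$ rows and apply the midpoint formula again. At $x=2s/L-1$ and $y=x_l$, we get $\mathbb P(X\le s\mid Y=l)=C+L^{-2}C_1+O(L^{-4})$, where
$$C_1=\tfrac16C_{yy}+(C\psi)_y-\tfrac16\big(C_{xx}(x,y)-C_{xx}(-1,y)\big).$$
The corresponding correction to the logit is
$$\chi=\frac{C_1}{C(1-C)}=\frac{4\lambda^2-\vartheta'(x)^2}6(1-2C)-\frac{\vartheta''(x)}6-2\lambda\psi+\frac{\psi'}{1-C}+\frac{C_{xx}(-1,y)}{6C(1-C)}.$$

For fixed $x\in(-1,1)$, this is meromorphic in $y$. The poles of $C$ move with $x$, whereas those of $\psi$ and $C_{xx}(-1,\cdot)$ do not. Also, $\vartheta'$ is unbounded near $1$. So we can fix $x^\circ$ such that $\vartheta'(x^\circ)>2|\lambda|$ and some pole of $C(x^\circ,\cdot)$ avoids the fixed poles. At that pole only the first term of $\chi$ is singular. Hence $\chi(y):=\chi(x^\circ,y)$ is not affine on $[-1,1]$.

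Choose $s_L$ with $2s_L/L-1\to x^\circ$. Put $\boldsymbol\phi_l=(1,x_l,\chi(x_l))$ and $\boldsymbol b_L=(\vartheta(2s_L/L-1),-2\lambda,L^{-2})$. Uniformly in $l$,
$$\mathbb P(X\le s_L\mid Y=l)=F(\boldsymbol b_L^\top\boldsymbol\phi_l)+o(L^{-2}).\tag{19}$$

**Step 4: Sufficiency.** For $\boldsymbol b=(b_1,b_2,0)$, consider the moment vector
$$\boldsymbol m(\boldsymbol b)=\mathbb E\big[\big(\mathbb 1\{X\le s_L\}-F(\boldsymbol b^\top\boldsymbol\phi_Y)\big)\boldsymbol\phi_Y\big].$$
Under every law in $\mathcal A_e$, it vanishes for some $\boldsymbol b$.

The factor $F(\boldsymbol b^\top\boldsymbol\phi_l)$ is monotone in $l$, so its product with $\boldsymbol\phi_l$ has total variation bounded uniformly in $\boldsymbol b$ and $L$. Apply summation by parts and the Dvoretzky–Kiefer–Wolfowitz inequality to this term, and Hoeffding's inequality to the indicator term. Under any law, with probability at least $1-\delta$, the empirical version of $\boldsymbol m$ is then uniformly within $\eta_n\asymp\sqrt{\log(1/\delta)/n}$ of $\boldsymbol m$. So it is valid to report $e$ when the empirical norm exceeds $\eta_n$ for all $\boldsymbol b$.

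Under $T$, (19) gives
$$\boldsymbol m(\boldsymbol b)=\nabla\Psi(\boldsymbol b_L)-\nabla\Psi(\boldsymbol b)+o(L^{-2}),\qquad\Psi(\boldsymbol b)=\frac1L\sum_l\log\big(1+e^{\boldsymbol b^\top\boldsymbol\phi_l}\big),$$
where $\Psi$ is convex on $\mathbb R^3$. The functions $1,y,\chi$ are linearly independent, so for large $L$ the Hessian of $\Psi$ is uniformly positive definite on the unit ball about $\boldsymbol b_L$. Hence
$$\|\nabla\Psi(\boldsymbol b_L)-\nabla\Psi(\boldsymbol b)\|\gtrsim\min(1,\|\boldsymbol b_L-\boldsymbol b\|)\ge L^{-2}.$$
The test therefore reports $e$ with probability at least $1-\delta$ once $\eta_n$ is a small multiple of $L^{-2}$. This gives $N_e\lesssim L^4\log(1/\delta)$. □
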